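\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\LM}{\mathcal{LM}}
\newcommand{\eps}{\varepsilon}

\title{Learning a Meta-learner at the Minimax Rate from Few Query Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meta learning selects a learning method from $T$ tasks, each with $m$ support
and $n$ query samples. Shu, Meng and Xu bounded the excess task average risk of
this selection by a sum of three terms: $\sqrt{C(\cH)/(nT)}$ for the
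meta-learner, $\sqrt{C(\cF)/m}$ for the task-specific learners, and the
support/query discrepancy. The last two do not decrease with $T$. We show that,
when the inner learners minimize empirical risk and there is no shift, the
whole sum can be replaced by
$\tilde O\bigl(\sqrt{C(\cH)C(\cF)/((m+n)T)}\bigr)$ as soon as
$n\ge\sqrt{m/C(\cF)}$. Here $C(\cH)$ is a log-cardinality or a log-covering
number. Our full bound is minimax optimal in this range up to a squared
logarithm, and minimizing the query loss does not attain it. The method rests on
a new estimator of the risk of an arbitrary empirical risk minimizer, which
records whether a random hold-out game has an equilibrium. We also prove that a
polynomial number of query samples is necessary for this rate, and we determine
the minimax rate under large shifts.
\end{abstract}

\section{Introduction}

A learning method depends on choices made before training starts, such as the
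feature map and the regularizer. Meta learning makes these choices from
experience on earlier tasks. A single task says little about which method is
best, so the central statistical question is how quickly evidence accumulates
across tasks.

\subsection{Background}

\citet{shu} study this question for support/query training. A meta-learner
$h\in\cH$ configures a method that fits a learner from a class $\cF$ to each
support set. It is judged by $R_{train}(h)$, the expected query risk averaged
over the tasks. Their main result, Theorem~2, concerns the minimizer $\hat h$ of
the empirical query loss. Its leading terms are
\begin{equation}\label{old}
R_{train}(\hat h)-R_{train}(h^*)
=\tilde O\left(\sqrt{\frac{C(\cH)}{nT}}+\sqrt{\frac{C(\cF)}{m}}+\Delta\right),
\end{equation}
where $C(\cdot)$ denotes complexity and $\Delta$ is the discrepancy between
support and query distributions.

Two other general bounds apply. Treating each task as one observation gives
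$\sqrt{C(\cH)/T}$, which does not improve with more data per task. Without
shift, multi-task uniform convergence gives
$\sqrt{C(\cH)/((m+n)T)}+\sqrt{C(\cF)/m}$, which does not vanish with more tasks.
To our knowledge, faster rates have needed further structure, such as small
optimal risk or a well-specified model (Section~\ref{related}).

\subsection{Our Contributions}

(1) We propose a meta-training rule whose excess risk, without shift and for
$n\ge\sqrt{m/C(\cF)}$, is
\begin{equation}\label{new}
\tilde O\left(\sqrt{\frac{C(\cH)\,C(\cF)}{(m+n)\,T}}\right).
\end{equation}
For smaller $n$, its excess risk is at most the first term of \eqref{old} times
$\tilde O((C(\cF)/m)^{1/4})$. No stability, convexity or realizability is
assumed (Theorem~\ref{main}).

(2) With shift, we show that the last two terms of \eqref{old} can both be
multiplied by $\sqrt{C(\cH)/T}$, for the original estimator
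(Theorem~\ref{shift}).

(3) We prove lower bounds for all selection rules (Theorem~\ref{lower}). They
match Theorem~\ref{main} up to a squared logarithm when $n\ge\sqrt{m/C(\cF)}$,
and Theorem~\ref{shift} up to constants when $\Delta\ge\sqrt{C(\cF)/m}$. They
also show that \eqref{new} can fail when $n\ll m^{1/6}$.

For example, take bounded complexities, no shift, $T=m$ and $n=\sqrt m$. Each of
the three earlier bounds is of order $m^{-1/2}$. The worst-case excess risk of
query loss minimization turns out to be of order $m^{-3/4}$. Our rule achieves
$m^{-1}\log^2m$, and no rule beats $m^{-1}$.

Section~\ref{method} describes the rule and Section~\ref{theory} states the
guarantees. Section~\ref{related} discusses related works, and
Section~\ref{application} treats few-shot learning with linear heads. The proofs
are in the appendices.

\section{Selecting a Meta-learner by a Hold-out Game}\label{method}

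For $z=(x,y)$ we write $\ell_f(z)=\ell(f(x),y)$, scaled to lie in $[0,1]$. Its
means under a distribution $\mu$ and on a sample $D$ are $R_\mu(f)$ and
$\hat R_D(f)$. We put $[k]=\{1,\dots,k\}$ and $N=m+n$, with $n\ge1$. The letters
$C,c$ denote positive universal constants that may change between occurrences.
All maps and suprema are assumed measurable.

\subsection{The Meta-training Problem}

Fix tasks $\mu_t=(\mu_t^s,\mu_t^q)$, $t\in[T]$. We observe independent samples
$D_t^{tr}\sim(\mu_t^s)^m$ and $D_t^{val}\sim(\mu_t^q)^n$. The method configured
by $h$ maps a sample $D$ of size $m$ to a learner $\LM(D;h)$. As in \citet{shu},
let
\[
R_{train}(h)=\frac1T\sum_{t=1}^T\E\,R_{\mu_t^q}\bigl(\LM(D_t^{tr};h)\bigr).
\]
We bound $\cE(h)=R_{train}(h)-\inf_{h'\in\cH}R_{train}(h')$, which is at least
the difference in \eqref{old} for any $h^*\in\cH$. We write
$\eps=\sqrt{C(\cF)/m}\in[m^{-1/2},1]$ for the within-task error; its precise
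meaning is given in Section~\ref{prelim}.

\subsection{Deficiencies of Existing Criteria}

The two standard rules are the \emph{episodic} and the \emph{multi-task}
minimizers,
\[
\hat h_{\rm ep}\in\arg\min_h\sum_t\hat R_{D_t^{val}}\bigl(\LM(D_t^{tr};h)\bigr),
\qquad
\hat h_{\rm mt}\in\arg\min_h\sum_t\inf_{f\in\cF_h}\hat R_{D_t}(f).
\]
Here $\cF_h$ is the class searched by $\LM(\cdot\,;h)$, $D_t$ is the larger of
the two samples of task $t$, and ties are broken in a fixed order. The query
loss is unbiased, but its noise is at least of order $n^{-1/2}$ per task in
general. The training loss has noise $N^{-1/2}$, but its bias can be of order
$\eps$, and averaging over tasks does not reduce bias. We therefore look for a
correction that removes this bias and adds noise only of order $\eps$.

\subsection{Proposed Method}\label{proposed}

Suppose that $\mu_t^s=\mu_t^q$. Set
\[
q=\min\{n,\lfloor1/\eps\rfloor\},\qquad g=\lfloor m/q\rfloor,\qquad
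B=\lfloor N/(m+q)\rfloor .
\]
From the $N$ points of each task form $B\ge1$ disjoint blocks of size $m+q$. Fix
a block and a meta-learner $h$.

\medskip\noindent\textbf{Hold-out sets.}
Arrange the block in $q$ rows $(z_{j0},z_{j1},\dots,z_{jg})$, $j\in[q]$, with
$m-qg$ points left over. For $J\in\{0,\dots,g\}^q$, exchange $z_{j0}$ with
$z_{jJ_j}$ in every row and delete column $0$. The remaining $m$ points,
including the leftover ones, form the sample $S^J$. Put $f_J=\LM(S^J;h)$. The
index $0$ stands for $(0,\dots,0)$.

\medskip\noindent\textbf{The game.}
Draw independent standard exponential variables $\xi_{ji}$ and fix $\beta>0$. An
opponent answers a learner $f$ by holding out, in row $j$, the point with index
\[
\mathcal J_\beta(f)_j=\arg\min_{0\le i\le g}\{\beta\ell_f(z_{ji})+\log\xi_{ji}\}.
\]
It thus prefers to remove points on which $f$ does well. Call $J$ an
\emph{equilibrium} if $\mathcal J_\beta(f_J)=J$. Let $I_\beta=1$ if an
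equilibrium exists and $I_\beta=0$ otherwise. We will see that the slope of
$\Prob(I_\beta=0)$ at $\beta=0$ is a known multiple of the generalization gap.

\medskip\noindent\textbf{The score.}
We estimate that slope by polynomial extrapolation. For an integer $r\ge1$ let
$x_l=\sin^2(l\pi/2r)$, $0\le l\le r$. Let $w_l$ be the derivative at $0$ of the
$l$-th Lagrange basis polynomial for these nodes. The score of $h$ on the block
is $A+V$, where
\begin{equation}\label{score}
A=\frac1{qg}\sum_{j=1}^q\sum_{i=1}^g\ell_{f_0}(z_{ji}),\qquad
V=\frac{20(g+1)}{qg}\sum_{l=1}^rw_l\,(1-I_{x_l/20}).
\end{equation}
For $r=0$ we put $V=0$.

\medskip\noindent\textbf{Algorithm 1 (meta-training).}
Draw the exponential variables independently for each of the $BT$ blocks. Return
a meta-learner $\hat h\in\cH$ with the smallest average score.

\section{Learning Theory}\label{theory}

We give the assumptions first, and then treat the meta-training and meta-test
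stages in turn.

\subsection{Preliminaries}\label{prelim}

Throughout, $m^{-1/2}\le\eps\le1$ and $C(\cF)=m\eps^2$, and the $\sigma_i$ are
independent uniform signs.

\begin{assumption}[Inner minimization]\label{erm}
For each $h$ there are a class $\cF_h$ and a penalty
$\Omega_h:\cF_h\to[0,\eps]$ such that $\LM(D;h)$ minimizes
$\hat R_D+\Omega_h$ over $\cF_h$ for every sample $D$ of size $m$.
\end{assumption}

\begin{assumption}[Within-task complexity]\label{rad}
For all $h$, $t$ and $\mu\in\{\mu_t^s,\mu_t^q\}$,
\[
\E_{z\sim\mu^m,\,\sigma}\sup_{f\in\cF_h}
\Bigl|\frac1m\sum_{i=1}^m\sigma_i\ell_f(z_i)\Bigr|\le\eps .
\]
\end{assumption}

The penalty may be zero, and ties may be broken by any function of the sample.
For an $L$-Lipschitz loss, contraction bounds the left side of
Assumption~\ref{rad} by $C(L\,\mathcal G_m(\cF_h)+m^{-1/2})$, where
$\mathcal G_m$ is the Gaussian complexity. Thus $\eps$ is the second term of
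\eqref{old}.

We state the theorems for finite $\cH$. For a confidence parameter
$\delta\in(0,1)$, the role of $C(\cH)$ is played by
\[
\Lambda=\log(6|\cH|/\delta).
\]
For infinite $\cH$ one runs the rules on a finite net. If the net approximates
every value of $R_{train}$ to within $\gamma$, the bounds increase by $\gamma$.
Section~\ref{application} carries this out for parameterized meta-learners.

\subsection{Meta-Training Stage: Upper and Lower Bounds}

The bias of the score decays exponentially in $r$, while its variance grows only
polynomially.

\begin{proposition}\label{onetask}
Under Assumptions~\ref{erm} and \ref{rad}, consider a block drawn from $\mu$ and
let $\bar R=\E_{D\sim\mu^m}R_\mu(\LM(D;h))$. For every $r\ge0$,
\[
|\E(A+V)-\bar R|\le C\eps2^{-r},\qquad |V|\le Cr^2/q,\qquad
\E V^2\le Cr^4\eps/q .
\]
\end{proposition}

Averaging over tasks gives our main result.

\begin{theorem}\label{main}
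Suppose that Assumptions~\ref{erm} and \ref{rad} hold and that $\mu_t^s=\mu_t^q$
for all $t$. Let
\[
K=\frac{NT}{m\Lambda}\min\{1,n\eps\},\qquad r=\max\{0,\lceil\log_4K\rceil\}.
\]
With probability at least $1-\delta$, Algorithm~1 satisfies
\begin{equation}\label{mainbound}
\cE(\hat h)\le C\sqrt{\frac{\Lambda}{NT}}+C\eps\,\frac{\log^2(e+K)}{\sqrt{1+K}} .
\end{equation}
In particular,
\[
\cE(\hat h)\le C\log^2(e+K)\times
\begin{cases}
\sqrt{C(\cF)\Lambda/(NT)},& n\ge1/\eps,\\[2pt]
\sqrt{\eps\Lambda/(nT)},& n<1/\eps .
\end{cases}
\]
\end{theorem}

The factor multiplying $\eps$ in \eqref{mainbound} is bounded and tends to zero
as $T$ grows. Hence \eqref{mainbound} is never of larger order than \eqref{old}
with $C(\cH)=\Lambda$, and it improves both terms.

We next allow a shift. The tasks have \emph{discrepancy at most $\Delta$} if
$|R_{\mu_t^q}(f)-R_{\mu_t^s}(f)|\le\Delta$ for all $t$, $h$ and $f\in\cF_h$.

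\begin{theorem}\label{shift}
Under Assumptions~\ref{erm} and \ref{rad}, with discrepancy at most $\Delta$,
each of the following holds with probability at least $1-\delta$:
\[
\cE(\hat h_{\rm ep})\le C\Bigl(\frac1{\sqrt n}+\eps+\Delta\Bigr)\sqrt{\frac\Lambda T},
\qquad
\cE(\hat h_{\rm mt})\le C\Bigl(\sqrt{\frac\Lambda{NT}}+\eps+\Delta\Bigr).
\]
\end{theorem}

The second inequality is the classical multi-task bound. We include it because
the better of the two rules is optimal under large shifts. Both theorems also
hold in expectation with $\Lambda=\log(6|\cH|)$.

For the lower bounds, fix a family $(\cH,\LM)$ satisfying Assumption~\ref{erm}
with $|\cH|\le2^k$. Its minimax risk is $\inf_{\hat h}\sup\E\,\cE(\hat h)$. The
infimum is over all randomized rules with values in $\cH$, and the supremum is
over $T$-tuples of tasks satisfying Assumption~\ref{rad}. Let $\mathfrak M_=$ be
the supremum of this risk over families when $\mu_t^s=\mu_t^q$ is required. Let
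$\mathfrak M_\Delta$ be the same quantity when the discrepancy is at most
$\Delta$.

\begin{theorem}\label{lower}
There are universal constants $m_0,c_0,c>0$ such that the following hold for all
$m\ge m_0$, all positive integers $k,n,T$, and $2/\sqrt m\le\eps\le1$.
\begin{enumerate}
\item[(a)] $\mathfrak M_=\ge c\min\{1,\sqrt{k/(NT)}\}
+c\,\eps\min\{1,\sqrt{mk/(NT)}\}$.
\item[(b)] If $\eps\le\Delta\le1$, then
$\mathfrak M_\Delta\ge c\min\{1,\sqrt{k/(NT)}\}
+c\min\{\Delta,(n^{-1/2}+\Delta)\sqrt{k/T}\}$.
\item[(c)] Some instance without shift has
$\E\,\cE(\hat h_{\rm ep})\ge c\min\{1,\sqrt{k/(nT)}\}$.
\item[(d)] If $m$ is even, $n\le c_0\sqrt m$ and $T\ge k$, then
$\mathfrak M_=\ge c\min\{1/m,\sqrt{k/(n^3\sqrt m\,T)}\}$.
\end{enumerate}
\end{theorem}

Since $\cE\le1$, part (a) shows that Theorem~\ref{main} is optimal up to the
factor $\log^2(e+K)$ for all $T$ and $k$ whenever $n\ge1/\eps$. Part (b) matches
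the smaller bound of Theorem~\ref{shift}. Part (c) shows that the episodic
minimizer had to be replaced. Part (d) shows that a condition on $n$ is
necessary for \eqref{new}. Indeed, with $\eps=2/\sqrt m$ and $T\asymp km^{3/2}$,
the lower bound exceeds $\sqrt{k/(mT)}$ by a factor of order
$(m^{1/6}/n)^{3/2}$. For bounded $n$ it then matches the second case of
Theorem~\ref{main}, up to the logarithms.

\subsection{Meta-Test Stage: Transfer to New Tasks}

For an environment $\eta$ let
$R_\eta(h)=\E_{\mu\sim\eta}\E_{D\sim(\mu^s)^m}R_{\mu^q}(\LM(D;h))$, with
minimizer $h^*$. This is the meta-test risk averaged over the new support set.
The task diversity condition of \citet[Assumption~3]{shu}, which follows
\citet{tjj}, asks that the selected meta-learner satisfy
\[
R_\eta(\hat h)-R_\eta(h^*)\le
\alpha\bigl(R_{train}(\hat h)-R_{train}(h^*)\bigr)+\alpha_0,\qquad\alpha\ge0 .
\]
Conditioning on the training tasks gives the following.

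\begin{corollary}
Under this condition and the hypotheses of Theorem~\ref{main}, if $n\ge1/\eps$,
then with probability at least $1-\delta$,
\[
R_\eta(\hat h)-R_\eta(h^*)\le
C\alpha\log^2(e+K)\sqrt{\frac{C(\cF)\Lambda}{NT}}+\alpha_0 .
\]
\end{corollary}

\subsection{Remarks}\label{remarks}

\noindent\textbf{Scope.}
Exact inner minimization is also assumed by \citet[Section~3.4]{shu}, and the
models analyzed in their applications satisfy Assumption~\ref{erm}. Their
general notation also lets the hyper-parameters depend on the support sample,
which we exclude. Some restriction is needed even for \eqref{old}. Take $T=1$,
zero labels and absolute loss. Let $\LM(D;h)$ be the constant
$\mathbf 1\{x_1\in E_h\}$, $h\in\{1,2\}$, where $E_1,E_2$ are complementary sets
of probabilities $1/3$ and $2/3$. Then $\cE(\hat h_{\rm ep})=1/3$ with
probability $1/3$, for all $m$ and $n$.

We also take equal sample sizes across tasks, and we measure $\cH$ by a covering
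number. If $\cH$ has small Gaussian complexity but very large covering numbers,
we claim no improvement.

\medskip\noindent\textbf{Computing the score.}
Suppose that the losses and the penalty are convex in the learner's parameter,
which ranges over a convex set, and that inner minimizers are unique. Then each
$I_\beta$ is found by solving two convex problems (Appendix~\ref{computing}). A
score costs $2r+1$ convex minimizations. As in earlier work, we do not address
the cost of the outer search over $\cH$.

\section{Related Works}\label{related}

\noindent\textbf{Statistical learning to learn.}
Bounds with a shared term and an additive within-task term go back to
\citet{baxter}. They were developed by \citet{mpr}, \citet{tjj} and \citet{hd}.
\citet{watkins} obtain faster rates when the optimal risk is small, and
\citet{zhang} do so for well-specified regression. These works compare with the
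best task-specific learners, so a within-task term is unavoidable for their
benchmark. The benchmark of \citet{shu} is the best \emph{method} run on $m$
samples, for which we show that the term can be removed. Bounds that vanish with
$T$ alone were obtained through stability by \citet{maurer} and \citet{chen}.
\citet{bai} compare training with and without a split in a linear centroid
model.

\medskip\noindent\textbf{Few samples per task.}
\citet{ali} and \citet{alon} study when boundedly many samples per task suffice
in realizable classification. Our results are agnostic, and quantify how the
error depends jointly on $m$, $n$ and $T$.

\medskip\noindent\textbf{Risk estimation.}
Ordinary cross-validation cannot replace our score. \citet{nachum} prove that,
for empirical risk minimizers in classification, cross-validation with folds of
size $n$ has worst-case mean squared error $\Omega((nN)^{-1/2})$. At
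$n=\sqrt m$ this is $m^{-3/4}$, whereas our correction has second moment
$O(r^4/m)$ for bounded $C(\cF)$. \citet{shah} exhibit a related cost of exact
unbiasedness when evaluating the best of several candidates. In Gaussian models,
external randomization has been used to trade bias against variance by
\citet{tian} and \citet{liu}.

\medskip\noindent\textbf{Borrowed techniques.}
Reducing the bias of an averaged functional by polynomial approximation is an
idea of \citet{lns} and \citet{cailow}. Sampling by exponential clocks (the
Gumbel-max trick), differentiation at Chebyshev nodes and Assouad's method are
classical. The proof of Theorem~\ref{lower}(d) uses the secret sharing scheme of
\citet{shamir}, together with the majority rule, which is also the hard example
of \citet{nachum}. We have not found the hold-out game, or its use for risk
estimation, in earlier work.

\section{Application: Few-shot Regression and Classification}\label{application}

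\subsection{Basic Setting}

Let $\cH$ consist of feature maps $h_\theta$, with $\theta$ in the unit ball of
$\mathbb R^p$. Assume that $\|h_\theta(x)\|\le1$ and
$\|h_\theta(x)-h_{\theta'}(x)\|\le L\|\theta-\theta'\|$ for all $x$, with
$L\ge1$. After rescaling, this covers neural networks with bounded inputs and
weights and Lipschitz activations. The learners are
$x\mapsto\mathbf w^{\mathsf T}h_\theta(x)$ with $\|\mathbf w\|\le M$, where
$1\le M\le\sqrt m/3$. The loss is convex and $1$-Lipschitz in the prediction,
with values in $[0,1]$ on $[-M,M]$. Scaled square, logistic and hinge losses
with bounded labels are examples. The inner method uses the ridge penalty
$\|\mathbf w\|^2/(M^2\sqrt m)$.

\subsection{Theoretical Analysis}

\begin{proposition}\label{linear}
Suppose that there is no shift and that $n\ge\sqrt m/(3M)$. Algorithm~1, run on
a suitable net of $\cH$, satisfies with probability at least $1-\delta$
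\[
\cE(\hat h)\le CM\log^2(NT)\sqrt{\frac{p\log(LNT)+\log(1/\delta)}{NT}} .
\]
\end{proposition}

The corresponding bounds of \citet[Sections~5 and 6]{shu} contain a term of
order $M/\sqrt m$ for every $T$.

\section{Conclusion}

For inner empirical risk minimizers, the within-task complexity is divided by
the total number of samples in all tasks. About $\sqrt{m/C(\cF)}$ query samples
per task suffice to reach the resulting minimax rate, up to a squared logarithm.
We have not determined whether that logarithm is needed. The exact rates also
remain open for general $n<\sqrt{m/C(\cF)}$, and for unequal support and query
distributions with discrepancy below $\sqrt{C(\cF)/m}$.

\appendix

\section{Theoretical Tools}

\subsection{Standard Inequalities}

We use the following facts \citep{lt,blm}. Let $X_i(f)$ be bounded real
processes, independent over $i$.

\emph{Symmetrization.}
$\E\sup_f|\sum_i(X_i(f)-\E X_i(f))|\le2\,\E\sup_f|\sum_i\sigma_iX_i(f)|$.

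\emph{Contraction.} If $\varphi$ is $\lambda$-Lipschitz and $\varphi(0)=0$, then
\[
\E\sup_f\Bigl|\sum_i\sigma_i\varphi(X_i(f))\Bigr|
\le2\lambda\,\E\sup_f\Bigl|\sum_i\sigma_iX_i(f)\Bigr| .
\]

\emph{Bounded differences.} If a function $Y$ of independent variables changes
by at most $b_i$ when the $i$-th is changed, then
$\E e^{\lambda(Y-\E Y)}\le e^{\lambda^2\sum_ib_i^2/8}$ for all real $\lambda$,
and $\operatorname{Var}Y\le\frac14\sum_ib_i^2$.

\emph{Hoeffding and Bernstein.} Consider the absolute value of an average of
$N_0$ independent centered variables. If their sub-Gaussian norms are at most
$\tau$, it is at most $C\tau\sqrt{\Lambda/N_0}$ with probability at least
$1-2e^{-\Lambda}$. If they are bounded by $b$ and have variances at most $v$, it
is at most $C(\sqrt{v\Lambda/N_0}+b\Lambda/N_0)$ with the same probability.

\subsection{Extrapolation Weights}

\begin{lemma}\label{cheb}
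For $r\ge1$ we have $\sum_{l=0}^r|w_l|=2r^2$. Also
$\sum_{l=0}^rw_lP(x_l)=P'(0)$ for every polynomial $P$ of degree at most $r$.
\end{lemma}

\begin{proof}
The second claim follows by differentiating Lagrange's formula. We have
$w_0=-\sum_{i\ge1}1/x_i$, and
$w_l=x_l^{-1}\prod_{i\ne0,l}x_i/(x_i-x_l)$ for $l\ge1$. So $w_l$ has sign
$(-1)^{l+1}$ for every $l$. Apply the second claim to $P(x)=\mathsf T_r(1-2x)$,
where $\mathsf T_r$ is the Chebyshev polynomial. Since $P(x_l)=(-1)^l$ and
$P'(0)=-2r^2$, the first claim follows.
\end{proof}

\section{Proof of Proposition~\ref{onetask}}

We drop the index $h$. From $q\le1/\eps\le\sqrt m$ and $m<q(g+1)$ we get
\begin{equation}\label{sizes}
q\eps\le1,\qquad m\le2qg,\qquad q/m\le\eps,\qquad 1/g\le2\eps .
\end{equation}

\subsection{The Probability of an Equilibrium}

Write
\[
L_J(f)=\sum_j\ell_f(z_{jJ_j}),\qquad \Xi_J=\sum_j\log\xi_{jJ_j},\qquad
Q(f)=\sum_{z\in\text{block}}\ell_f(z)+m\Omega(f).
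\]
By Assumption~\ref{erm}, $f_J$ minimizes $Q-L_J$.

\begin{lemma}\label{unique}
For each $\beta>0$, almost surely there is at most one equilibrium.
\end{lemma}

\begin{proof}
The finitely many learners $f_J$ do not depend on $\xi$. So almost surely all
the minima defining $\mathcal J_\beta(f_J)$ are attained uniquely. If $J\ne J'$
are both equilibria, then
\[
\beta L_J(f_J)+\Xi_J<\beta L_{J'}(f_J)+\Xi_{J'},\qquad
\beta L_{J'}(f_{J'})+\Xi_{J'}<\beta L_J(f_{J'})+\Xi_J .
\]
Adding these gives $L_J(f_J)+L_{J'}(f_{J'})<L_{J'}(f_J)+L_J(f_{J'})$. On the
other hand,
\[
Q(f_J)-L_J(f_J)\le Q(f_{J'})-L_J(f_{J'}),\qquad
Q(f_{J'})-L_{J'}(f_{J'})\le Q(f_J)-L_{J'}(f_J).
\]
Adding these gives the opposite weak inequality, a contradiction.
\end{proof}

Put $u_f(z)=e^{-\beta\ell_f(z)}$, and define
\[
\phi_j(\beta)=\int\frac{(g+1)\,u_{f_0}(z)}{u_{f_0}(z)+\sum_{i=1}^gu_{f_0}(z_{ji})}\,\mu(dz),
\qquad \psi(\beta)=\E\prod_{j=1}^q\phi_j(\beta).
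\]
For complex $\beta$ in a neighborhood of the disc $|\beta|\le1/5$ we have
$|u_f-1|\le1/4$, because $e^{1/5}-1<1/4$. Every average of values of $u_f$ then
has modulus at least $3/4$. The integrands are therefore bounded and holomorphic
there, and so is $\psi$.

\begin{lemma}\label{identity}
For $\beta>0$ we have $\E I_\beta=\psi(\beta)$. Moreover $\psi(0)=1$ and
$\psi'(0)=-\frac{qg}{g+1}(\bar R-\E A)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{unique}, $\E I_\beta=\sum_J\Prob(J\text{ is an equilibrium})$. Fix
$J$ and exchange $(z_{j0},\xi_{j0})$ with $(z_{jJ_j},\xi_{jJ_j})$ in every row.
This preserves the joint law and turns the event for $J$ into the event for $0$.
So all $(g+1)^q$ terms are equal.

Given the block, the variables $\xi_{ji}/u_{f_0}(z_{ji})$ are independent
exponentials with rates $u_{f_0}(z_{ji})$. Hence $0$ is an equilibrium with
conditional probability
\[
\prod_{j=1}^q\frac{u_{f_0}(z_{j0})}{\sum_{i=0}^gu_{f_0}(z_{ji})} .
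\]
The points $z_{j0}$ are independent of each other and of $S^0$. Integrating over
them gives $\E I_\beta=\psi(\beta)$. Finally $\phi_j(0)=1$ and
\[
\phi_j'(0)=-\frac g{g+1}\Bigl(R_\mu(f_0)-\frac1g\sum_{i=1}^g\ell_{f_0}(z_{ji})\Bigr).
\]
Sum over $j$ and take expectations.
\end{proof}

\subsection{A Bound in the Complex Plane}

\begin{lemma}\label{disc}
For all complex $\beta$ with $|\beta|\le1/5$, we have
$|\psi(\beta)-1|\le Cq\eps$.
\end{lemma}

\begin{proof}
Fix $\beta$. The map $s\mapsto e^{-\beta s}$ is $1/4$-Lipschitz on $[0,1]$. Let
\[
a_f=\int u_f\,d\mu,\qquad \nu_j(f)=\frac1g\sum_{i=1}^gu_f(z_{ji})-a_f,\qquad
Y=\sup_f\Bigl|\sum_j\nu_j(f)\Bigr|+\sup_f\sum_j|\nu_j(f)|^2 .
\]
Then $|a_f|\ge3/4$ and $|\nu_j(f)|\le1/4$.

\emph{Step 1: reduction to $Y$.} Write $a,\nu_j$ for the values at $f=f_0$. The
denominator in $\phi_j$, divided by $g+1$, is within $1/(4g)$ of $a+\nu_j$. Both
numbers have modulus at least $3/4$. Therefore $|\phi_j-a/(a+\nu_j)|\le1/g$. For
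$|s|\le1/3$ we have $|e^s/(1+s)-1|\le C|s|^2$. Taking $s=\nu_j/a$ gives
\[
\phi_j=e^{-\nu_j/a}(1+\eta_j),\qquad|\eta_j|\le C(|\nu_j|^2+1/g).
\]
Now use $|\prod_j(1+s_j)-1|\le\prod_j(1+|s_j|)-1$ and $|e^s-1|\le e^{|s|}-1$:
\begin{equation}\label{product}
\Bigl|\prod_j\phi_j-1\Bigr|
\le\exp\Bigl(\frac43\Bigl|\sum_j\nu_j\Bigr|+\sum_j|\eta_j|\Bigr)-1
\le e^{C(Y+q/g)}-1 .
\end{equation}

\emph{Step 2: the mean of $Y$.} Let $\tilde\nu_j$ denote either the real parts
or the imaginary parts of the $\nu_j$. Fix signs $s_1,\dots,s_q$. Symmetrize
over the $qg$ points, and apply contraction to the corresponding part of
$s\mapsto e^{-\beta s}-1$. This gives
\begin{equation}\label{signed}
\E\sup_f\Bigl|\sum_js_j\tilde\nu_j(f)\Bigr|
\le\frac1g\,\E\sup_f\Bigl|\sum_{j=1}^q\sum_{i=1}^g\sigma_{ji}\ell_f(z_{ji})\Bigr|
\le\frac{m\eps}g\le2q\eps .
\end{equation}
The middle step uses Assumption~\ref{rad} and $qg\le m$: by Jensen's inequality,
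adding independent centered terms cannot decrease the expected supremum.

Next, $\E\tilde\nu_j(f)^2\le1/g$, the rows are independent, and the square is
$1/2$-Lipschitz on $[-1/4,1/4]$. Symmetrization and contraction over the rows
give
\[
\E\sup_f\sum_j\tilde\nu_j(f)^2
\le\frac qg+2\,\E\sup_f\Bigl|\sum_j\sigma_j\tilde\nu_j(f)\Bigr|\le6q\eps ,
\]
by \eqref{sizes} and \eqref{signed}. Hence $\E Y\le16q\eps$.

\emph{Step 3: the exponential moment.} Changing one of the $qg$ points changes
$Y$ by at most $1/g$. So
$\E e^{\lambda Y}\le\exp(\lambda\E Y+\lambda^2q/(8g))$. By \eqref{product} and
$q/g\le2q\eps$, we obtain $|\psi(\beta)-1|\le e^{Cq\eps}-1$. The claim follows
because $q\eps\le1$.
\end{proof}

\subsection{Completing the Proof}

Expand $1-\psi(x/20)=\sum_{i\ge1}b_ix^i$. By Lemma~\ref{disc} and Cauchy's
estimate on $|x|=4$, we have $|b_i|\le Cq\eps4^{-i}$. By Lemma~\ref{identity},
\[
\bar R-\E A=\frac{20(g+1)}{qg}\,b_1 .
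\]
The prefactor is at most $40/q$, which settles the case $r=0$.

Let $r\ge1$. Apply Lemma~\ref{cheb} to $\sum_{i=1}^rb_ix^i$, which vanishes at
$x_0=0$. The rest of the series is at most $Cq\eps4^{-r}$ in absolute value on
$[0,1]$. Therefore
\[
|\E(A+V)-\bar R|
\le\frac{40}q\Bigl|\sum_{l=1}^rw_l\bigl(1-\psi(x_l/20)\bigr)-b_1\Bigr|
\le Cr^24^{-r}\eps\le C2^{-r}\eps .
\]
Lemma~\ref{cheb} also gives $|V|\le80r^2/q$. Each $1-I_{x_l/20}$ is nonnegative
with mean at most $Cq\eps$, so $\E|V|\le Cr^2\eps$. Multiplying these two bounds
gives $\E V^2\le Cr^4\eps/q$. \qed

\subsection{Finding the Equilibrium}\label{computing}

Under the convexity conditions of Section~\ref{remarks}, the function
$\Psi(f)=\max_J\{Q(f)-L_J(f)-\Xi_J/\beta\}$ is convex. The maximum is computed
row by row and is attained at $\mathcal J_\beta(f)$. If $J$ is an equilibrium
and $f\ne f_J$, uniqueness of inner minimizers gives
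\[
\Psi(f)\ge Q(f)-L_J(f)-\Xi_J/\beta>Q(f_J)-L_J(f_J)-\Xi_J/\beta=\Psi(f_J).
\]
So it suffices to find a minimizer $f^\star$ of $\Psi$, put
$J=\mathcal J_\beta(f^\star)$, fit $f_J$, and test whether
$\mathcal J_\beta(f_J)=J$.

\section{Proof of Theorem~\ref{main}}

We have $B\ge N/(4m)$ and $q\eps\ge\frac12\min\{1,n\eps\}$. Hence
\begin{equation}\label{effective}
BT/\Lambda\ge K/4,\qquad q\eps BT/\Lambda\ge K/8 .
\end{equation}
Fix $h$. For each block let
$\Phi=\min_{f\in\cF_h}\{\hat R_{S^0}(f)+\Omega_h(f)\}$, and split the score as
$\Phi+(A-\Phi)+V$. A bar denotes the average over the $BT$ independent blocks.
Each of the next three bounds fails with probability at most $2e^{-\Lambda}$.

First, each of the $m$ points of $S^0$ changes $\Phi$ by at most $1/m$. Thus
\[
|\bar\Phi-\E\bar\Phi|\le C\sqrt{\Lambda/(mBT)}\le C\sqrt{\Lambda/(NT)} .
\]
Second, $A$ omits fewer than $q$ points of $S^0$, so
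$|A-\Phi|\le q/m+\eps\le2\eps$. This bound and Hoeffding's inequality give
\[
|\overline{A-\Phi}-\E\,\overline{A-\Phi}|
\le C\eps\min\{1,\sqrt{\Lambda/(BT)}\}\le C\eps/\sqrt{1+K} .
\]
Third, $V=0$ if $K\le1$. If $K>1$, then Proposition~\ref{onetask}, Bernstein's
inequality and \eqref{effective} give
\[
|\bar V-\E\bar V|\le Cr^2\Bigl(\sqrt{\frac{\eps\Lambda}{qBT}}+\frac\Lambda{qBT}\Bigr)
\le Cr^2\eps/\sqrt K .
\]

By Proposition~\ref{onetask}, the expected average score differs from
$R_{train}(h)$ by at most $C\eps2^{-r}\le C\eps/\sqrt{1+K}$. Also
$r\le C\log(e+K)$. Take a union bound over $\cH$, noting that
$6|\cH|e^{-\Lambda}=\delta$. With probability at least $1-\delta$, every average
score is within the right side of \eqref{mainbound} of $R_{train}(h)$. The
excess risk of a minimizer is at most twice this amount, which proves
\eqref{mainbound}.

If $n\ge1/\eps$, then $\eps^2/K=C(\cF)\Lambda/(NT)$ and $C(\cF)\ge1$. If
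$n<1/\eps$, then $\eps^2/K\le\eps\Lambda/(nT)$ and $1/N\le\eps^2\le\eps/n$. This
gives the two special cases.

For the bound in expectation, choose $r$ using $\Lambda_0=\log(6|\cH|)$. With
this $r$ fixed, replacing $\Lambda_0$ by $\Lambda_0+s$ multiplies each deviation
bound by at most $1+s$. The failure probability becomes $e^{-s}$. Integrate over
$s\ge0$. \qed

\section{Proof of Theorem~\ref{shift}}

Fix $h$ and let $\hat f_t=\LM(D_t^{tr};h)$. Define
\[
R_t^*=\inf_{f\in\cF_h}R_{\mu_t^s}(f),\qquad
X_t=R_{\mu_t^q}(\hat f_t)-R_t^*,\qquad
\Gamma_t=\sup_{f\in\cF_h}|\hat R_{D_t^{tr}}(f)-R_{\mu_t^s}(f)| .
\]
Assumption~\ref{erm} gives $|X_t|\le\Delta+\eps+2\Gamma_t$. Symmetrization gives
$\E\Gamma_t\le2\eps$. By bounded differences, $\Gamma_t-\E\Gamma_t$ has
sub-Gaussian norm at most $Cm^{-1/2}\le C\eps$. So $X_t-\E X_t$ has sub-Gaussian
norm at most $C(\eps+\Delta)$. Now
\[
\frac1T\sum_t\hat R_{D_t^{val}}(\hat f_t)-R_{train}(h)
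=\frac1T\sum_t\bigl(\hat R_{D_t^{val}}(\hat f_t)-R_{\mu_t^q}(\hat f_t)\bigr)
+\frac1T\sum_t(X_t-\E X_t).
\]
Given the support sets, the first term is an average of $nT$ independent
centered variables bounded by $1$. Hoeffding's inequality bounds the two terms
by $C\sqrt{\Lambda/(nT)}$ and $C(\eps+\Delta)\sqrt{\Lambda/T}$. A union bound
over $\cH$ proves the first claim.

For the second, let $\Phi_t=\inf_{f\in\cF_h}\hat R_{D_t}(f)$. The sample $D_t$
has at least $m$ points. By Jensen's inequality over its subsamples of size $m$,
its expected uniform deviation is at most $2\eps$. Hence
$|\E\Phi_t-R_t^*|\le2\eps+\Delta$, while $|\E X_t|\le5\eps+\Delta$. So the mean
of $T^{-1}\sum_t\Phi_t$ is within $7\eps+2\Delta$ of $R_{train}(h)$. Since $D_t$
has at least $N/2$ points, bounded differences control the deviation from this
mean by $C\sqrt{\Lambda/(NT)}$. A union bound proves the claim. Integrating over
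$\delta$ gives both bounds in expectation. \qed

\section{Proof of Theorem~\ref{lower}}

In all instances $\cH=\{\pm1\}^k$, the labels and penalties are zero, and the
loss is the absolute loss. The learners take values in $[0,1]$, so $\ell_f=f$.
If $|\cF_h|\le2^d+1$ with $d\ge1$, the maximal inequality for finitely many
sub-Gaussian variables bounds the left side of Assumption~\ref{rad} by
\begin{equation}\label{massart}
\sqrt{2\log(2^{d+1}+2)/m}\le2\sqrt{d/m} .
\end{equation}
A sum of two terms is at most twice the larger, so each term of a lower bound
may come from a separate instance.

\subsection{A Form of Assouad's Lemma}

For $v\in\cH$ and $0<\gamma\le1/2$, let $P_v$ be the law of
$(b,s)\in[k]\times\{\pm1\}$, where $b$ is uniform and $\E[s\mid b]=\gamma v_b$.
Put $a_v(h)=\E[h_bs]=\gamma\langle h,v\rangle/k$.

\begin{lemma}\label{assouad}
Suppose that the data consist of $N_0$ independent draws from $P_v$, together
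with independent variables whose law does not depend on $v$. Suppose that
$R_{train}(h)=\rho(a_v(h))$, where $\rho'\le-\lambda<0$ on $[-\gamma,\gamma]$.
If $\gamma\le\frac14\sqrt{k/N_0}$, then every rule has
$\max_v\E\,\cE(\hat h)\ge\lambda\gamma/2$.
\end{lemma}

\begin{proof}
We have $\cE(h)\ge(2\lambda\gamma/k)\,|\{b:h_b\ne v_b\}|$. If $v$ and $v'$
differ in one coordinate, the Kullback--Leibler divergence between the data laws
is
\[
\frac{N_0\gamma}k\log\frac{1+\gamma}{1-\gamma}\le\frac{4N_0\gamma^2}k\le\frac14 .
\]
By Pinsker's inequality their total variation distance is at most $1/2$. For
uniform $v$, each coordinate is therefore wrong with probability at least $1/4$.
\end{proof}

We need one more estimate. Let $W$ be a sum of $m$ independent signs of mean
$a$. For every $y$, the probability $\Prob(W\ge y)$ is nondecreasing in $a$. If
$|y|\le2\sqrt m$, $|a|\le m^{-1/2}$ and $m\ge m_0$, Stirling's formula gives
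\begin{equation}\label{slope}
\frac{d}{da}\Prob(W\ge y)
=\frac m2\,\Prob\Bigl(\mathrm{Bin}\bigl(m-1,\tfrac{1+a}2\bigr)
=\bigl\lceil\tfrac{m+y}2\bigr\rceil-1\Bigr)\ge c\sqrt m .
\end{equation}

\subsection{Parts (a) and (c)}

Let $f_h(b,s)=\frac12-\frac14h_bs$ and $\cF_h=\{f_h\}$. Let all support and
query distributions equal $P_v$. Then $\rho(a)=\frac12-\frac a4$.
Lemma~\ref{assouad}, with $N_0=NT$ and $\gamma=\frac14\min\{1,\sqrt{k/N_0}\}$,
gives the first terms of (a) and (b). In this instance $\hat h_{\rm ep}$ depends
only on the query points. Taking $N_0=nT$ proves (c).

For the second term of (a), let $d=\lfloor m\eps^2/4\rfloor\ge m\eps^2/8$.
Append to each input an independent uniform pair
$(e,\zeta)\in[d]\times\{\pm1\}$. For a sample of size $m$ define
\[
Z_l=\sum_{i=1}^m\zeta_i\mathbf 1\{e_i=l\},\qquad U=\sum_{l=1}^d|Z_l|,\qquad
\kappa=\frac{\E U}{4m}.
\]
We have $\E Z_l^2=m/d\ge1$ and $\E Z_l^4\le4(m/d)^2$. By H\"older's inequality,
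$\E|Z_l|\ge(\E Z_l^2)^{3/2}/(\E Z_l^4)^{1/2}\ge\frac12\sqrt{m/d}$. Since also
$U\le m$, we get $\frac18\sqrt{d/m}\le\kappa\le\frac14$. Take
\[
\cF_h=\{f_h\}\cup\bigl\{\tfrac12+\kappa-\tfrac14w_e\zeta:\ w\in\{\pm1\}^d\bigr\}.
\]
Assumption~\ref{rad} holds by \eqref{massart}. Ties are broken in favor of
$f_h$.

Let $W=\sum_{i\le m}h_{b_i}s_i$, which is independent of $U$. The empirical risk
of $f_h$ is $\frac12-W/(4m)$. The smallest empirical risk among the other
learners is $\frac12-(U-\E U)/(4m)$, and each of them has true risk
$\frac12+\kappa$. Hence $R_{train}(h)=\rho(a_v(h))$ with
\[
\rho(a)=\tfrac12+\kappa-(\kappa+a/4)\,\pi(a),\qquad\pi(a)=\Prob(W\ge U-\E U).
\]
One point changes $U$ by at most $2$, so $\operatorname{Var}U\le m$. Thus
$|U-\E U|\le2\sqrt m$ with probability at least $3/4$. By \eqref{slope},
$\pi'(a)\ge c\sqrt m$ for $|a|\le\frac14m^{-1/2}$. In this range
$\kappa+a/4\ge\kappa/2$, and so $\rho'\le-c\kappa\sqrt m\le-c\eps\sqrt m$.
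Lemma~\ref{assouad}, with $N_0=NT$ and
$\gamma=\frac14\min\{m^{-1/2},\sqrt{k/(NT)}\}$, completes (a).

\subsection{Part (b)}

First take $\cF_h=\{f_h\}$, uniform support distributions, and query
distributions $P_v$ with $\gamma=\frac14\min\{\Delta,\sqrt{k/(nT)}\}$. The
discrepancy is at most $\gamma/4$. Lemma~\ref{assouad} with $N_0=nT$ gives the
lower bound $c\min\{\Delta,\sqrt{k/(nT)}\}$.

Next take support distributions $P_v$ with
$\gamma=\frac14m^{-1/2}\min\{1,\sqrt{k/T}\}$. Let the query distributions be the
point mass at an additional input $x_*$. Let $\cF_h=\{f_h,f^\circ\}$, where
$f_h(x_*)=\frac12$, $f^\circ(x_*)=\frac{1+\Delta}2$, and $f^\circ=\frac12$
elsewhere. The discrepancy is at most $\max\{\gamma/4,\Delta/2\}\le\Delta$. With
ties broken in favor of $f_h$,
\[
\rho(a)=\tfrac12+\tfrac\Delta2\bigl(1-\Prob(W\ge0)\bigr).
\]
By \eqref{slope}, Lemma~\ref{assouad} applies with $\lambda=c\Delta\sqrt m$ and
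$N_0=mT$. It gives $c\Delta\min\{1,\sqrt{k/T}\}$. These two bounds together give
the second term of (b).

\subsection{Part (d)}

\emph{The instance.} Assign $T'=\lfloor T/k\rfloor\ge T/(2k)$ tasks to each type
$b\in[k]$. Any remaining task is a point mass at an input where all learners
vanish. Let $\mathbb F$ be a finite field of characteristic two with more than
$m^2$ elements. Let $\chi:\mathbb F\to\{\pm1\}$ take each value equally often.

A task of type $b$ is specified by a sign $\tau$ and two polynomials $p_+,p_-$
over $\mathbb F$ of degree less than $m/2$. Its \emph{secret} is
$G=\chi(p_+(0))\chi(p_-(0))$. Its inputs are $(b,s,\omega,p_s(\omega))$. Here
$s$ is a sign of mean $\tau a$ with $a=m^{-1/2}$, and $\omega$ is independent
and uniform on $\mathbb F\setminus\{0\}$.

For every $h$ let $\cF_h=\{f_+,f_-\}$, where $f_\pm=(1\mp s)/2$. Empirical risk
minimization returns the learner indexed by the majority sign. If the signs are
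tied and all the $\omega_i$ are distinct, $\LM(\cdot\,;h)$ interpolates both
polynomials, reads $b$ from the first point, and returns $f_{h_bG}$. In any
other tie it returns $f_+$. The first kind of tie has a probability $\varpi$
that is the same for all typed tasks, and
\[
\varpi\ge\tfrac12\binom m{m/2}2^{-m}(1-a^2)^{m/2}\ge c/\sqrt m .
\]
The risk of $f_\pm$ is $(1\mp\tau a)/2$. Writing $\Sigma_b$ for the sum of
$\tau G$ over the tasks of type $b$, we get
\begin{equation}\label{secret}
\cE(h)=\frac{a\varpi}{2T}\sum_{b=1}^k\bigl(|\Sigma_b|-h_b\Sigma_b\bigr).
\end{equation}

\emph{The prior.} Fix $\gamma\in(0,1]$ and draw $v$ uniformly from $\cH$. Given
$v$, draw the tasks independently. For type $b$, the pair $(\tau,G)$ has
probabilities $(1+\gamma v_b\tau G)/4$. The polynomials are then uniform among
the pairs with secret $G$.

\emph{The information in one task.} Let $W$ now be the sum of all $N$ observed
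signs. If $|W|>n$, one sign occurs fewer than $m/2$ times. For a uniform
polynomial of degree less than $m/2$, the values at fewer than $m/2$ nonzero
points are jointly independent of the value at $0$. So in this case, given the
signs, the remaining data have the same law for both values of $G$.

It follows that the data of a task can be simulated, without knowing $v$, from
the signs and $\tilde G=G\,\mathbf 1\{|W|\le n\}$. Given $\tau$, the probability
of the sign sequence is proportional to $\exp(\tau W\operatorname{artanh}a)$.
Summing over $\tau$, the likelihood ratio of the signs and $\tilde G$ with
respect to their law at $\gamma=0$ is $1+v_bX$, where
\[
X=\gamma\,\tilde G\tanh(W\operatorname{artanh}a).
\]
We have $|X|\le2\gamma an\,\mathbf 1\{|W|\le n\}$ and
$\Prob(|W|\le n)\le Cn/\sqrt m$. The squared Hellinger distance between the
cases $v_b=\pm1$ is therefore
\[
\E_{\gamma=0}\bigl(\sqrt{1+X}-\sqrt{1-X}\bigr)^2\le2\,\E_{\gamma=0}X^2
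\le C_1\gamma^2\iota,\qquad\iota=n^3m^{-3/2},
\]
for a universal constant $C_1$.

\emph{Conclusion.} Take $\gamma=\min\{1,(4C_1\iota T')^{-1/2}\}$. Squared
Hellinger distance is subadditive over independent tasks. So flipping $v_b$
changes the law of all the data by at most $1/2$ in total variation. Every rule
then has $\Prob(\hat h_b\ne v_b)\ge1/4$. By Chebyshev's inequality,
\[
\Prob(v_b\Sigma_b<\gamma T'/2)\le\frac{4(1-\gamma^2)}{\gamma^2T'}
\le16C_1\iota\le16C_1c_0^3\le\frac18
\]
for a small enough $c_0$; the middle fraction is zero if $\gamma=1$. Hence
$|\Sigma_b|-\hat h_b\Sigma_b\ge\gamma T'$ with probability at least $1/8$. By
\eqref{secret}, the expected excess risk under the prior is at least
\[
\frac{c\gamma}m\ge c\min\Bigl\{\frac1m,\sqrt{\frac k{n^3\sqrt m\,T}}\Bigr\}.
\]
Some tuple of tasks has expected excess risk at least this average. \qed

\section{Proof of Proposition~\ref{linear}}

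We index the learners by $\mathbf w$. Subtract $\ell(0,y)$ from the loss and
apply contraction. The left side of Assumption~\ref{rad} is then at most
$(1+2M)/\sqrt m$. The penalty is at most $m^{-1/2}$. So both assumptions hold
with $\eps=3M/\sqrt m$, and $n\ge1/\eps$.

Suppose that $\sup_x\|h_\theta(x)-h_{\theta'}(x)\|\le\tau$. On any sample, the
two inner objectives differ by at most $M\tau$ at every $\mathbf w$. By strong
convexity their minimizers satisfy
$\|\mathbf w-\mathbf w'\|^2\le2M^3\sqrt m\,\tau$. The fitted losses therefore
differ everywhere by at most $\|\mathbf w-\mathbf w'\|+M\tau$. For
$\tau=(M^3\sqrt m\,NT)^{-1}$ this is at most $3/\sqrt{NT}$, and the same bound
holds for the difference in $R_{train}$.

The unit ball has a $(\tau/L)$-net with at most $(3L/\tau)^p$ points. Since
$M\le\sqrt m$, this net has $\Lambda\le C(p\log(LNT)+\log(1/\delta))$. Apply
Theorem~\ref{main} to it, with $C(\cF)=9M^2$ and $K\le NT$, and add the
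approximation error $3/\sqrt{NT}$. \qed

\end{document}
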